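# Hardest One-Dimensional Subproblems: A Two-Point Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For affine estimates of a linear functional in Gaussian noise, a convex problem is exactly as difficult as its hardest one-dimensional subproblem. We derive this theorem of Donoho and Liu from a statement of Helly type: if any two parameter points admit a common acceptable affine estimator, then all parameter points do. The proof is one least squares minimization. It assumes no symmetry, compactness or continuity, needs no hardest subproblem to exist, and invokes no minimax or fixed point theorem.

The loss enters only through the meaning of "acceptable". The same argument therefore covers squared error, absolute error, asymmetric convex losses, confidence intervals and optimal recovery.

**Key Words and Phrases:** Minimax identity, Affine estimates, Modulus of continuity, Helly-type theorem, Optimal recovery, Confidence intervals.

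## 1. Introduction

Suppose we observe
$$y=Kx+z, \tag{1.1}$$
where $x$ is an unknown member of a convex class $\mathbf X$ and $z$ is Gaussian white noise, and we wish to estimate a linear functional $L(x)$. Can the problem be harder than it is on every line segment in $\mathbf X$?

A heuristic going back to Stein (1956) suggests that it cannot. Donoho and Liu (1989), hereafter DL, gave the heuristic an exact form. For affine estimates,
$$\textit{minimax risk over }\mathbf X\;=\;\textit{supremum of the minimax risks over segments in }\mathbf X. \tag{1.2}$$
Their main theorem (Theorems 3.1 and 6.1; Theorem 3.1K for general $K$) establishes (1.2) for squared error, when $\mathbf X$ is compact and symmetric and $L$ is continuous on $\mathbf X$. For $K=I$, an equivalent risk formula had been found by Ibragimov and Hasminskii (1984). The introduction of DL announces (1.2) for asymmetric classes and other losses as well. Donoho (1994) proved it without symmetry for squared error, absolute error and length of confidence intervals.

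The arguments of DL and of Donoho find a hardest segment, solve the problem on it, and verify that the solution does no worse elsewhere. We proceed differently. We fix a level of risk and show that if it can be met at every two points, it can be met everywhere. This brings three savings.

[S1] *No hardest subproblem.* None has to be located or approximated, so $\mathbf X$ needs no topology.

[S2] *No reductions.* The class is not translated or symmetrized, and the estimators need not be made homogeneous.

[S3] *One argument for all losses.* The identity (1.2) is obtained without solving any one-dimensional problem. We solve the one for squared error only to get explicit formulas.

Sections 2, 3 and 4.1 contain the complete proof of the DL theorem. The one fact taken from functional analysis is that *a closed, bounded, convex subset of a Hilbert space is weakly compact*. With finitely many observations this is the Heine–Borel theorem. Section 4.2 discusses earlier proofs, and Section 5 treats the other losses.

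## 2. Risk of the One-Dimensional Subproblems

Throughout, $\mathbf X$ is a nonempty convex subset of a real vector space, $H$ is a real Hilbert space, and $L:\mathbf X\to\mathbf R$ and $K:\mathbf X\to H$ are affine. White noise of level $\sigma>0$ means that $\langle w,z\rangle$ is linear in $w\in H$ and is distributed $N(0,\sigma^2\|w\|^2)$.

An *affine estimator* is $\hat L(y)=a+\langle w,y\rangle$, with $a\in\mathbf R$ and $w\in H$. Its error at $x$ is $\mathrm{Bias}(\hat L,x)+\langle w,z\rangle$, where
$$\mathrm{Bias}(\hat L,x)=a+e_w(x),\qquad e_w(x)=\langle w,Kx\rangle-L(x).$$
Its risk under squared error is $R(\hat L,x)=\mathrm{Bias}(\hat L,x)^2+\sigma^2\|w\|^2$. For $S\subset\mathbf X$, put
$$R_A^*(S)=\inf_{\hat L\text{ affine}}\ \sup_{x\in S}R(\hat L,x).$$
As in DL, write
$$b(\varepsilon)=\sup\{|L(x)-L(x')|:\ x,x'\in\mathbf X,\ \|Kx-Kx'\|\le\varepsilon\},\qquad \rho_A(\tau,\sigma)=\frac{\sigma^2\tau^2}{\sigma^2+\tau^2}.$$
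Given $x_1,x_{-1}\in\mathbf X$, let
$$x_0=\frac{x_1+x_{-1}}2,\qquad l=\frac{L(x_1)-L(x_{-1})}2,\qquad u=\frac{Kx_1-Kx_{-1}}2. \tag{2.1}$$
The next calculation is standard.

**Lemma 2.1.** *We have $R_A^*([x_{-1},x_1])=\sigma^2l^2/(\sigma^2+\|u\|^2)$, attained only by*
$$L_0(y)=L(x_0)+\frac{l}{\sigma^2+\|u\|^2}\,\langle u,\,y-Kx_0\rangle. \tag{2.2}$$
*Consequently*
$$\sup_{x_1,x_{-1}\in\mathbf X}R_A^*([x_{-1},x_1])=\sup_{\varepsilon>0}\frac{b^2(\varepsilon)}{\varepsilon^2}\,\rho_A(\varepsilon/2,\sigma). \tag{2.3}$$

**Proof.** If $m$ is the bias at $x_0$, the largest risk on the segment is $(|m|+|l-\langle w,u\rangle|)^2+\sigma^2\|w\|^2$. So we must take $m=0$. Cauchy–Schwarz, applied to $l=(l-\langle w,u\rangle)\cdot1+\langle\sigma w,u/\sigma\rangle$, gives
$$l^2\le\big[(l-\langle w,u\rangle)^2+\sigma^2\|w\|^2\big]\big[1+\|u\|^2/\sigma^2\big],$$
with equality exactly when $w=lu/(\sigma^2+\|u\|^2)$.

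Both sides of (2.3) equal the supremum of $\sigma^2(2l)^2/(4\sigma^2+\varepsilon^2)$ over all pairs $x_1,x_{-1}$ and all $\varepsilon>0$ with $2\|u\|\le\varepsilon$. Optimizing first over $\varepsilon$ gives the left side, and optimizing first over the pair gives the right. □

## 3. Risk of the Full Problem

Here is the theorem of DL, with convexity as the only hypothesis.

**Theorem 3.1.** *Let $\mathbf X$ be convex. Then*
$$R_A^*(\mathbf X)=\sup_{x_1,x_{-1}\in\mathbf X}R_A^*([x_{-1},x_1])=\sup_{\varepsilon>0}\frac{b^2(\varepsilon)}{\varepsilon^2}\,\rho_A(\varepsilon/2,\sigma).$$
*If this value is finite, some affine estimator attains it. If a hardest segment exists, its estimator (2.2) is the unique minimax affine estimator for $\mathbf X$.*

Under the hypotheses of DL a hardest segment does exist, because the risk in Lemma 2.1 is then a continuous function on the compact set $\mathbf X\times\mathbf X$.

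We deduce Theorem 3.1 from a statement in which neither noise nor loss appears. Fix a set $A\subset\mathbf R\times H$, and call $\hat L=a+\langle w,\cdot\rangle$ *acceptable at $x$* if $(\mathrm{Bias}(\hat L,x),w)\in A$.

**Theorem 3.2. (Two-Point Theorem)** *Let $\mathbf X$ be convex, and let $A$ be closed, bounded and convex. Suppose that for every $x,x'\in\mathbf X$ some affine estimator is acceptable at both $x$ and $x'$. Then some affine estimator is acceptable at every point of $\mathbf X$.*

**Proof of Theorem 3.1.** Let $c$ be the value of (2.3). Clearly $R_A^*(\mathbf X)\ge c$, so we may suppose $c<\infty$. Let $A$ be the ellipsoid $\{(\beta,w):\beta^2+\sigma^2\|w\|^2\le c\}$. Lemma 2.1 verifies the hypothesis of Theorem 3.2, which yields an affine estimator with risk at most $c$ throughout $\mathbf X$. Any such estimator is minimax on a hardest segment, if there is one, and so equals (2.2). □

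## 4. The Two-Point Theorem

### 4.1. Proof of Theorem 3.2

We look for weights $w$ together with an upper bound $p$ and a lower bound $q$ on the bias. Let
$$G=\{(p,q,w):\ (p,w)\in A,\ (q,w)\in A\}.$$
This set is closed, bounded and convex, hence weakly compact. For $x,x'\in\mathbf X$, define a weakly continuous affine function of $g=(p,q,w)$ by
$$f_{x,x'}(g)=\big(e_w(x)-p\big)-\big(e_w(x')-q\big).$$
The family $\mathbf F$ of these functions is convex, since $f_{x,x'}$ depends affinely on $(x,x')\in\mathbf X\times\mathbf X$.

*First, each $f\in\mathbf F$ has a zero in $G$.* Take an estimator $a+\langle w,\cdot\rangle$ acceptable at $x$ and $x'$, and let $p$ and $q$ be its biases at these points. Then $(p,q,w)\in G$, and both terms in parentheses equal $-a$.

*Second, some $g\in G$ has $f(g)\le0$ for all $f\in\mathbf F$.* By compactness it suffices to treat finitely many $f_1,\dots,f_n$. Write $t_+=\max(t,0)$, let $g_0$ minimize
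$$Q(g)=\sum_i f_i(g)_+^2$$
over $G$, and put $\lambda_i=f_i(g_0)_+$. The function $\sum_i\lambda_if_i$ is a nonnegative multiple of a member of $\mathbf F$, so it vanishes at some $g_1\in G$. The segment from $g_0$ to $g_1$ lies in $G$, and $t_+^2$ has derivative $2t_+$. Hence
$$0\le\frac{d}{dt}\,Q\big(g_0+t(g_1-g_0)\big)\Big|_{t=0}=2\sum_i\lambda_i\big(f_i(g_1)-f_i(g_0)\big)=-2\sum_i\lambda_i^2 .$$
Thus every $\lambda_i$ is zero, that is, every $f_i(g_0)\le0$.

*Third, choose the intercept.* The point $(p,q,w)$ just found satisfies
$$\sup_{x}\big(e_w(x)-p\big)\le\inf_{x'}\big(e_w(x')-q\big).$$
Let $-a$ lie between the two sides. Then $q\le a+e_w(x)\le p$ for all $x\in\mathbf X$. Since $A$ is convex and contains $(q,w)$ and $(p,w)$, it contains $(a+e_w(x),w)$. □

**Remark.** The second step explains the heuristic. If no single choice serves $n$ given segments, take the choice that fails least, and average the segments with weights proportional to the failures. The average is again a segment in $\mathbf X$, and no choice serves it.

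### 4.2. Earlier Proofs

As described in section 6.2 of DL, Ibragimov and Hasminskii (1984) use a fixed point argument on the space of directions, for finite-dimensional, strictly convex, symmetric classes. They then pass to a limit.

DL first reduce to a class centered at zero, to centered segments, and to homogeneous estimators. They obtain a hardest segment by compactness and compute its minimax estimator. They then show that the bias of this estimator is proportional to the Gâteaux differential of the subproblem risk. This last step uses the explicit form of that risk, and optimal recovery needs a separate argument.

Donoho (1994) obtains the general result by matching the shrinkage coefficient of the one-dimensional minimax rule with a supergradient of the modulus $b$. This requires a study of the coefficient for each loss, and an approximation argument for unbounded classes. It also yields a correspondence between statistical and optimal recovery estimators, which we do not pursue.

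Later work draws on general duality theorems. Hirshberg and Wager (2021) give a dual description of the minimax linear weights for squared error and symmetric classes. Foucart and Paouris (2023) derive near-optimality of linear estimates from Smolyak's theorem on optimal recovery. Closest to our argument are Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2021). They apply minimax theorems to convex-concave upper bounds on the risk, and determine the minimax risk within constant factors in a wider range of models. Playing against pairs $(x,x')$ and choosing the intercept last are both found in Juditsky and Nemirovski.

The second step of section 4.1 is also classical in substance. Its conclusion is a case of the minimax theorem of Kneser (1952). The sum of squared positive parts appears in the treatment of matrix games by Brown and von Neumann (1950), and Dax (1997) gives a related least squares proof of Farkas' lemma.

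What we have not found in the literature is Theorem 3.2, and its device of placing the loss in the constraint set $G$. The payoff $f_{x,x'}(g)$ is then affine for both players, and is the same for every loss. This is why one elementary minimization suffices and no constant is lost.

## 5. Extensions

Let the risk now be $R(\hat L,x)=r(\mathrm{Bias}(\hat L,x),w)$ for some $r:\mathbf R\times H\to[0,\infty]$, and define $R_A^*$ accordingly.

**Theorem 5.1. (Minimax Identity)** *Suppose that $\{r\le c\}$ is closed, bounded and convex for every finite $c$. Then*
$$R_A^*(\mathbf X)=\sup_{x,x'\in\mathbf X}R_A^*([x,x']).$$

**Proof.** The left side is at least the right. For any $c$ exceeding the right side, Theorem 3.2 with $A=\{r\le c\}$ gives $R_A^*(\mathbf X)\le c$. □

For example, squared error with nonwhite noise corresponds to $r(\beta,w)=\beta^2+\langle w,\Sigma w\rangle$. The theorem applies whenever the covariance $\Sigma$ is bounded and has a bounded inverse.

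### 5.1. Convex Losses

**Lemma 5.2.** *Let $\psi:\mathbf R\to[0,\infty)$ be convex, with $\psi(t)\to\infty$ as $|t|\to\infty$. Then $r(\beta,w)=E\,\psi(\beta+\langle w,z\rangle)$ satisfies the hypothesis of Theorem 5.1.*

The proof is in Section 6. Thus (1.2) holds for absolute error, and also for losses that penalize overestimates and underestimates differently.

### 5.2. Optimal Recovery

Suppose instead that $z$ is deterministic, with $\|z\|\le\varepsilon$ and $\varepsilon>0$. The worst error of an affine estimator at $x$ is then $|\mathrm{Bias}(\hat L,x)|+\varepsilon\|w\|$. The following is known (Micchelli and Rivlin, 1977; Sukharev, 1986; Donoho, 1994) and contains the identity in Theorem 10.1 of DL.

**Corollary 5.3.** *The minimax error over all estimators is $b(2\varepsilon)/2$. It equals the supremum of the minimax errors over segments, and when finite it is attained by an affine estimator.*

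**Proof.** Use the notation (2.1). If $\|u\|\le\varepsilon$, both endpoints can produce the data $Kx_0$, so any estimator errs by at least $|l|$ at one of them. Segments therefore supply the lower bound $b(2\varepsilon)/2$.

If this bound is finite, take $A=\{(\beta,w):|\beta|+\varepsilon\|w\|\le b(2\varepsilon)/2\}$. When $\|u\|\le\varepsilon$, the constant $L(x_0)$ is acceptable at both endpoints. Otherwise $L(x_0)+l\langle u,y-Kx_0\rangle/\|u\|^2$ is unbiased at both, with worst error $\varepsilon|l|/\|u\|$. Shrinking the segment by the factor $\varepsilon/\|u\|$ shows that this is at most $b(2\varepsilon)/2$. Now apply Theorem 3.2. □

### 5.3. Confidence Intervals and 0–1 Loss

Return to Gaussian white noise, and put
$$A(\chi,\alpha)=\big\{(\beta,w):\ P\{|\beta+\langle w,z\rangle|>\chi\}\le\alpha\big\}.$$

**Lemma 5.4.** *For $\chi\ge0$ and $0<\alpha\le\frac12$, the set $A(\chi,\alpha)$ is closed, bounded and convex.*

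The convexity is Theorem 1 of Lubin, Bienstock and Vielma (2016). Section 6 gives a condensed version of their argument.

**Corollary 5.5.** *The identity (1.2) holds for the length of fixed-width affine confidence intervals of level $1-\alpha$, for every $0<\alpha\le\frac12$. It holds for the loss $1\{|\hat L-L|>\chi\}$ whenever its right side is less than $\frac12$.*

**Proof.** For intervals, let $r(\beta,w)$ be the $1-\alpha$ quantile of $|\beta+\langle w,z\rangle|$. Then $\sup_{x\in S}R(\hat L,x)$ is the least half-width giving coverage $1-\alpha$ throughout $S$. Since $\{r\le\chi\}=A(\chi,\alpha)$, Theorem 5.1 applies.

For 0–1 loss, let $c<\frac12$ be the right side of (1.2). Apply Theorem 3.2 to $A(\chi,\alpha)$ for each $\alpha\in(c,\frac12]$. □

Section 6 shows by example that the threshold $\frac12$ cannot be raised in either statement, even for compact symmetric classes.

## 6. Proofs

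Here $Z$ is $N(0,1)$, $T(t)=P\{Z>t\}$, and $s=\sigma\|w\|$.

**Proof of Lemma 5.2.** The function $r$ is convex because $\beta+\langle w,z\rangle$ is linear in $(\beta,w)$. It is lower semicontinuous by Fatou's lemma applied to $\psi(\beta+sZ)$. Finally, $\psi(t)\ge k|t|-k'$ for some $k>0$ and some $k'$, and by symmetry $E|\beta+sZ|=E\max(|\beta|,s|Z|)$. So the level sets are bounded. □

**Proof of Lemma 5.4.** Let $D=\{(\xi,\eta):T(\xi)+T(\eta)\le\alpha\}$. Since $0<\alpha\le\frac12$, this set is nonempty and lies in the positive quadrant. It is convex because $T$ is convex on $[0,\infty)$. Moreover, $(\beta,w)\in A(\chi,\alpha)$ if and only if
$$s\,d\le(\chi-\beta,\ \chi+\beta)\quad\text{coordinatewise, for some } d\in D. \tag{6.1}$$
Indeed, for $s>0$ the probability in question is $T((\chi-\beta)/s)+T((\chi+\beta)/s)$, and for $s=0$ both conditions say that $|\beta|\le\chi$.

Let $(\beta_i,w_i)$ satisfy (6.1) with $d_i$, for $i=1,2$, and let $t_1,t_2\ge0$ sum to 1. By convexity of $D$, we have $\sum t_is_id_i=(\sum t_is_i)\,d$ for some $d\in D$. Since $\sigma\|\sum t_iw_i\|\le\sum t_is_i$ and $d\ge0$, the point $\sum t_i(\beta_i,w_i)$ satisfies (6.1) with this $d$. This proves convexity.

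Each $d\in D$ has a coordinate at least $T^{-1}(\frac14)>0$. So (6.1) gives $|\beta|\le\chi$ and $s\le2\chi/T^{-1}(\frac14)$, which proves boundedness. Closedness follows from Fatou's lemma applied to the indicator of $\{|\beta+sZ|>\chi\}$. □

**Sharpness of Corollary 5.5.** Fix $\alpha\in(\frac12,1)$ and $\sigma=1$, and choose $M>0$ with $T(M)<1-\alpha$. Let
$$\mathbf X=[-1,1]\times\{v\in\mathbf R^2:\|v\|\le M\},\qquad L(\theta,v)=\theta,\qquad K(\theta,v)=v.$$
Put $\chi=1-\delta^2$, with $0<\delta<1$.

Given a segment, choose $w$ of norm $\delta$ orthogonal to $u$, and choose $a$ so that $\hat L$ is $N(0,\delta^2)$ all along the segment. On the segment,
$$P\{|\hat L-L|>\chi\}\le P\{|\delta Z-1|>\chi\}=T(-\delta)+T\big((2-\delta^2)/\delta\big).$$
The bound tends to $\frac12$ as $\delta\to0$. Fix $\delta$ so that it is below $\alpha$.

On the other hand, every affine estimator has $|\mathrm{Bias}|\ge1+M\|w\|$ at some point of $\mathbf X$. At that point $P\{|\hat L-L|\ge1\}\ge1-T(M)>\alpha$. So (1.2) fails for 0–1 loss. It also fails for intervals of level $1-\alpha$: every segment admits half-width $\chi<1$, while the full problem requires half-width at least 1. □

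## References

Brown, G. W. and von Neumann, J. (1950) Solutions of games by differential equations. In *Contributions to the Theory of Games I*, Ann. Math. Studies **24**, 73–79.

Dax, A. (1997) An elementary proof of Farkas' lemma. *SIAM Review* **39**, 503–507.

Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Donoho, D. L. and Liu, R. C. (1989) Hardest one-dimensional subproblems. Technical Report 178, Department of Statistics, University of California, Berkeley.

Foucart, S. and Paouris, G. (2023) Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228.

Hirshberg, D. A. and Wager, S. (2021) Augmented minimax linear estimation. *Ann. Statist.* **49**. arXiv:1712.00038.

Ibragimov, I. A. and Hasminskii, R. Z. (1984) On nonparametric estimation of values of a linear functional in a Gaussian white noise (in Russian). *Teor. Veroyatnost. i Primenen.* **29**, 19–32.

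Juditsky, A. B. and Nemirovski, A. S. (2009) Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278–2300.

Kneser, H. (1952) Sur un théorème fondamental de la théorie des jeux. *C. R. Acad. Sci. Paris* **234**, 2418–2420.

Lubin, M., Bienstock, D. and Vielma, J. P. (2016) Two-sided linear chance constraints and extensions. arXiv:1507.01995.

Micchelli, C. A. and Rivlin, T. J. (1977) A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, New York, 1–54.

Polyanskiy, Y. and Wu, Y. (2021) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stein, C. (1956) Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.* **1**, 187–195.

Sukharev, A. G. (1986) On the existence of optimal affine methods for approximating linear functionals. *J. Complexity* **2**, 317–322.
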